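\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\enc}[1]{\langle #1 \rangle}

\title{Alternating between the Natural, Rational and Real Numbers
in Polynomial Termination Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Termination of a rewrite system is often proved in several steps, each of
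which removes some rules by a polynomial interpretation over the natural,
rational or real numbers. Neurauter and Middeldorp compared the three
domains for proofs that stay within one of them. In this article every step
may choose its own domain. The \emph{profile} of a finite rewrite system is
the set of all sequences of domains that suffice to remove its rules, where
entries may be skipped. We show that a set of sequences is a profile if and
only if it is closed under inserting entries and under replacing the
rationals by the reals. Every such set is realized with three unary symbols
and one constant. In particular, the number of changes of domain that a
proof needs can be linear in the number of rules. For string rewriting
there is exactly one further law: the naturals can be replaced by the
rationals. The characterization for term rewriting also holds, with one
additional binary symbol, for dependency pair proofs built from the
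dependency graph and polynomial reduction pairs.
\end{abstract}

\section{Introduction}

Polynomial interpretations are among the oldest methods for establishing
termination of term rewrite systems (TRSs). Lankford~\cite{L79} worked over
the natural numbers, Dershowitz~\cite{D79} proposed real coefficients, and
Lucas~\cite{L05} developed the framework in which interpretations over the
rationals and reals are used today. A proof need not consist of a single
interpretation. One may orient all rules weakly, discard those that
decrease strictly, and continue with a new interpretation.

The choice of the domain matters. Lucas~\cite{L06} found TRSs that require
non-integer coefficients and TRSs that require irrational ones. Neurauter
and Middeldorp~\cite{NM14} proved that $\RR$ subsumes $\QQ$, that $\RR$
does not subsume $\NN$, and that some TRSs can be handled over both $\NN$
and $\RR$ but not over $\QQ$.\footnote{We use the definitions of
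\cite{NM14}, in which the carrier consists of all non-negative elements of
the domain. Lucas~\cite{L06} admits more general carriers.} They obtained
the same picture for incremental proofs, and refer to~\cite{N12} for an
adaptation to dependency pairs. Fuhs et al.~\cite{F08} gave criteria for
when a tool should try rational rather than natural coefficients. More
recently, polynomial termination was shown to be undecidable over each of
the three domains~\cite{MM22,MMT24}.

An incremental proof in the sense of~\cite{NM14} uses one domain
throughout. Since $\NN$ and $\RR$ are incomparable, it is natural to lift
this restriction. Does the order in which the domains are used then matter?
Are a few changes of domain always enough? A related question is raised by
\cite[Lemma~6.4]{NM14}: the TRS that separates $\NN$ from $\RR$ for direct
proofs turns out to have a two-step proof over $\QQ$. To what extent can
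additional steps make up for the wrong domain?

We answer these questions by a single characterization. The \emph{profile}
of a finite TRS is the set of words over $\{\NN,\QQ,\RR\}$ that contain, as
a scattered subword, the sequence of domains of some incremental proof. Our
results are as follows.
\begin{enumerate}
\item A set of words is the profile of a finite TRS if and only if it is
closed under inserting letters and under replacing $\QQ$ by $\RR$. Three
unary symbols and one constant suffice (Theorem~\ref{thm:main}).
\item The profiles of finite string rewrite systems are exactly those of
these sets that are also closed under replacing $\NN$ by $\QQ$
(Theorem~\ref{thm:srs}).
\item The characterization in (1) also holds for dependency pair proofs
that use the dependency graph and weakly monotone polynomial
interpretations, with or without usable rules. Here we use one further,
binary, symbol (Theorem~\ref{thm:dp}).
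\end{enumerate}
So for TRSs the subsumption of $\QQ$ by $\RR$ is the only way in which
proofs with some sequences of domains guarantee a proof with another, apart
from padding. For instance, there is a TRS with at most $12n$ rules that
has a proof, but none with fewer than $2n-1$ changes of domain. Moreover,
the least numbers of steps over $\NN$, $\QQ$ and $\RR$ can be prescribed at
will, provided $\RR$ is not assigned more steps than $\QQ$. The separations
of~\cite{NM14} follow from the cases where the profile is generated by
words of length one.

Several ingredients come from earlier work. Irrational slopes are enforced
in~\cite{L06,NM14}. From~\cite{NM14} we take the use of a quadratic
polynomial that is negative between two integers, and the degree argument
for rules of the form $\m{f}(\m{g}(x)) \to \m{g}(\m{g}(\m{f}(x)))$. Terms
that evaluate a given polynomial at the slopes of unary symbols appear
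in~\cite{MMT24}. What we add is a way to impose equations on an
interpretation by rules that cannot be removed before a prescribed moment.

Section~\ref{sect:prelim} fixes notation and Section~\ref{sect:profiles}
introduces profiles. Section~\ref{sect:main} contains the construction and
the main theorem. String rewriting is treated in Section~\ref{sect:srs} and
dependency pairs in Section~\ref{sect:dp}. Section~\ref{sect:conclusion}
concludes.

\section{Preliminaries}
\label{sect:prelim}

All TRSs and signatures in this article are finite. For
$D \in \{\NN,\QQ,\RR\}$, the set of non-negative elements of $D$ is denoted
by $D_{\geq 0}$.

\subsection*{Polynomials}

For $P, Q \in \RR[x]$ we write $P \succeq Q$ if $P(x) \geq Q(x)$ for all
sufficiently large real $x$. Since the sign of $P-Q$ is eventually
constant, it is enough to know this for large integers $x$. We call $P$
\emph{growing} if it is non-constant and has a positive leading
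coefficient. Growing polynomials are closed under composition, which
multiplies degrees. For growing polynomials, $P \succeq Q$ implies
$\deg P \geq \deg Q$.

\begin{lem}
\label{lem:cancel}
Let $F$, $P$ and $Q$ be growing and let $F \circ P - F \circ Q$ be
constant. Then $P$ and $Q$ have the same leading term. If $F$ is quadratic,
then $P = Q$.
\end{lem}
\begin{proof}
The polynomials $F \circ P$ and $F \circ Q$ have the same leading term.
This gives the first claim because all leading coefficients are positive.
If $F(x) = a_2x^2 + a_1x + a_0$, then
$F \circ P - F \circ Q = (P-Q)(a_2(P+Q)+a_1)$. The second factor is not
constant, so the first is zero.
\end{proof}

\subsection*{Polynomial Interpretations}

A \emph{polynomial interpretation over $D$} consists of a number
$\delta \in D$ with $\delta > 0$ and, for every $n$-ary symbol $f$, a
polynomial $f_D$ in $n$ indeterminates that maps arguments in $D_{\geq 0}$
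to values in $D_{\geq 0}$. The latter property is called
\emph{well-definedness}. For $D = \NN$ the coefficients are integers and
$\delta = 1$. Otherwise the coefficients belong to $D$.

We write $x >_\delta y$ for $x - y \geq \delta$. The interpretation is
\emph{weakly} (\emph{strictly}) \emph{monotone} if every $f_D$ preserves
$\geq$ ($>_\delta$) on $D_{\geq 0}$ in each argument. The polynomial
associated with a term $t$ is denoted by $[t]$. A rule $\ell \to r$ is
\emph{weakly} (\emph{strictly}) \emph{oriented} if $[\ell] \geq [r]$
($[\ell] >_\delta [r]$) for all values of the variables in $D_{\geq 0}$.

We omit parentheses after unary symbols, so $\m{f}\m{s}^2x$ stands for
$\m{f}(\m{s}(\m{s}(x)))$. For a string $u$ of unary symbols, $[u]$
abbreviates $[u\,x]$. By well-definedness, a non-constant interpretation of
a unary symbol is growing. The next result is Theorem~3.2 and Remark~3.3
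of~\cite{NM14}, together with the proof of Theorem~6.6 there.

\begin{lem}[Neurauter and Middeldorp, 2014]
\label{lem:qr}
A polynomial interpretation over $\QQ$ is also one over $\RR$. Passing from
$\QQ$ to $\RR$ preserves weak and strict monotonicity, as well as weak and
strict orientation of every rule. \qed
\end{lem}

\section{Incremental Proofs over Several Domains}
\label{sect:profiles}

We regard $\Delta = \{\NN,\QQ,\RR\}$ as an alphabet. A \emph{subword} of a
word is obtained by deleting letters at arbitrary positions.

\begin{defi}
A \emph{removal proof} of \emph{type} $D_1 \cdots D_n \in \Delta^*$ for a
TRS $\cR$ is a chain
\[
\cR = \cR_0 \supsetneq \cR_1 \supsetneq \dots \supsetneq \cR_n = \varnothing
\]
together with strictly monotone polynomial interpretations $\cA_i$ over
$D_i$, for $1 \leq i \leq n$, such that $\cA_i$ orients $\cR_{i-1}$ weakly
and $\cR_{i-1} \setminus \cR_i$ strictly. For $i < n$, the interpretation
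$\cA_i$ must also be weakly monotone. The \emph{profile} of $\cR$ is the
set of all $w \in \Delta^*$ such that $\cR$ has a removal proof whose type
is a subword of $w$.
\end{defi}

For a non-empty TRS, having a proof of type $D^n$ is polynomial termination
over $D$ in $n$ steps as in \cite[Definition~6.1]{NM14}. The soundness
argument of \cite[Theorem~6.2]{NM14} treats each step separately, so every
TRS with a removal proof is terminating.

\begin{defi}
For $D, D' \in \Delta$ we write $D \leq D'$ if $D = D'$ or
$(D,D') = (\QQ,\RR)$. We write $D_1 \cdots D_n \sqsubseteq w$ if $w$ has a
subword $D'_1 \cdots D'_n$ with $D_i \leq D'_i$ for all $i$. A set
$U \subseteq \Delta^*$ is \emph{closed} if $u \in U$ and $u \sqsubseteq w$
imply $w \in U$. The relation $\sqsubseteq_s$ and the \emph{$s$-closed}
sets are defined in the same way from the linear order
$\NN \leq_s \QQ \leq_s \RR$.
\end{defi}

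Thus a set is closed if and only if it is closed under inserting letters
and replacing $\QQ$ by $\RR$. Lemma~\ref{lem:qr} immediately gives the
following.

\begin{lem}
\label{lem:closed}
The profile of every TRS is closed. \qed
\end{lem}

By Higman's lemma~\cite{H52}, every set of words over a finite alphabet has
only finitely many minimal elements in the subword order. Hence every
closed ($s$-closed) set is \emph{generated} by finitely many words
$w_1,\dots,w_q$, in the sense that it consists of the words $w$ with
$w_i \sqsubseteq w$ ($w_i \sqsubseteq_s w$) for some $i$.

\section{Profiles of Term Rewrite Systems}
\label{sect:main}

In this section we prove the converse of Lemma~\ref{lem:closed}. The
signature consists of the unary symbols $\m{s}$, $\m{b}$, $\m{f}$ and the
constant $\m{0}$.

\subsection{Motivation}

Suppose that $\m{s}$ is interpreted by $x + c$ with $c > 0$, and $\m{b}$ by
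a linear polynomial with slope $\lambda$. Then
$[\m{bs}] - [\m{sb}] = c(\lambda - 1)$. More generally, for every
$p \in \ZZ[X]$ there are strings $u$ and $v$ with
$[u] - [v] = c\,p(\lambda)$. By interpolation we can prescribe the sign of
this difference at finitely many slopes. So the slope of $\m{b}$ can select
which rules decrease, which stay level and which increase. A non-integer
slope is unavailable over $\NN$, and an irrational one is unavailable over
$\QQ$ as well.

Further rules are needed to exclude unintended interpretations, and to make
certain integer slopes unavailable over $\RR$. The difficulty is that an
incremental proof may remove these rules too early. To prevent this, we
impose an equation $t \approx t'$ by the two rules
\[
u\,t \to v\,t' \qquad\qquad u\,t' \to v\,t
\]
Suppose that both are weakly oriented. If $p(\lambda) = 0$, the two
constraints are converse to each other, so neither rule can be removed. If
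$p(\lambda) > 0$, the constraints say that $[t] - [t']$ is bounded. If $t$
and $t'$ contain a variable and start with the same quadratic symbol, then
Lemma~\ref{lem:cancel} turns this into $[t] = [t']$. So such an equation
holds exactly, up to and including the step in which its rules are removed.

\subsection{The Construction}
\label{sect:construction}

A \emph{sign table} consists of \emph{moves} $1,\dots,n$ with $n \geq 1$, a
finite set $J$ of \emph{tokens}, a domain $\dom(m) \in \Delta$ for every
move $m$, and a sign $\sigma(m,j) \in \{-1,0,1\}$ for every move $m$ and
token $j$. The intention is that move $m$ can be made when no remaining
token has sign $-1$, and that it removes the tokens with sign $1$.

Let us fix a sign table. We put $\Lambda = n+2$ and
\[
\lambda_m =
\begin{cases}
\Lambda + m & \text{if $\dom(m) = \NN$} \\
m + \frac{1}{2} & \text{if $\dom(m) = \QQ$} \\
\sqrt{m^2+1} & \text{if $\dom(m) = \RR$}
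\end{cases}
\]
These numbers are pairwise distinct and have rational squares. In the first
case $\Lambda + 1 \leq \lambda_m \leq 2\Lambda - 2$. In the other two cases
$\sqrt{2} \leq \lambda_m < \Lambda - 1$, and in the last case $\lambda_m$
is irrational. Next we choose polynomials $Z \in \ZZ[X]$ and
$p_j \in \ZZ[X]$ for $j \in J$, and a number $k \in \NN$, such that for all
$m$ and $j$:
\begin{enumerate}
\item[(a)] the positive roots of $Z$ are exactly
$\lambda_1,\dots,\lambda_n$, so in particular $Z(1) \neq 0$,
\item[(b)] $p_j(1) = 0$, and $p_j(\lambda_m)$ is an integer with sign
$\sigma(m,j)$,
\item[(c)] $Z$ and $p_j$ have degree at most $k$, and
$p_j(\lambda_m) \leq \lambda_m^k$.
\end{enumerate}
For (a) one can take $Z = \prod_m (4X^2 - 4\lambda_m^2)$. For (b), let
$q_j \in \QQ[X]$ take the value $0$ at $1$ and the value $\sigma(m,j)$ at
$\lambda_m^2$ for all $m$, and multiply $q_j(X^2)$ by a positive integer
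that clears the denominators. Condition (c) holds for large $k$ because
$\lambda_m > 1$.

For $P = a_0 + a_1X + \dots + a_kX^k \in \ZZ[X]$ we define the string
\[
\enc{P} = \m{s}^{\max(a_0,0)}\,\m{b}\,\m{s}^{\max(a_1,0)}\,\m{b} \cdots
\m{b}\,\m{s}^{\max(a_k,0)}
\]
Both $\enc{P}$ and $\enc{-P}$ contain $\m{b}$ exactly $k$ times, and their
numbers of occurrences of $\m{s}$ differ by $P(1)$. If $[\m{s}] = x + c$
and $[\m{b}] = \lambda x + b_0$, then both strings are interpreted by
linear polynomials with slope $\lambda^k$. An occurrence of $\m{s}$ below
$i$ occurrences of $\m{b}$ contributes $c\lambda^i$ to the constant term,
so
\begin{equation}
\label{eq:diff}
[\enc{P}] - [\enc{-P}] = c\,P(\lambda)
\end{equation}

We use the following three equations:
\begin{align}
\m{f}\,\enc{Z}\,x &\approx \m{f}\,\enc{-Z}\,x \tag{E1} \label{E1} \\
\m{f}\,\m{sfs}^\Lambda\m{b}\,x &\approx \m{f}\,\m{b}^2\m{sfs}\,x
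\tag{E2} \label{E2} \\
\m{b}\,\m{0} &\approx \m{0} \tag{E3} \label{E3}
\end{align}
The \emph{block} $\cB_j$ of a token $j$ consists of the six rules
\[
\enc{p_j}\,t \to \enc{-p_j}\,t' \qquad\qquad
\enc{p_j}\,t' \to \enc{-p_j}\,t
\]
where $t \approx t'$ ranges over \eqref{E1}--\eqref{E3}. The four rules
stemming from \eqref{E1} and \eqref{E2} form the subset $\cS_j$.
Equation~\eqref{E1} confines the slope of $\m{b}$ to the numbers
$\lambda_m$. Equation~\eqref{E2} makes $[\m{f}]$ a parabola with a negative
minimum. For the slopes above $\Lambda$, equation~\eqref{E3} places this
minimum at a non-negative argument.

First we show that every move can be carried out over its domain.

\begin{lem}
\label{lem:exist}
For every move $m$ there is a weakly and strictly monotone polynomial
interpretation $\cA_m$ over $\dom(m)$ with $\delta = 1$ such that
$[\ell] - [r] = p_j(\lambda_m)$ for all $j \in J$ and
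$\ell \to r \in \cB_j$. In particular, $\cA_m$ orients $\cB_j$ weakly if
$\sigma(m,j) \geq 0$ and strictly if $\sigma(m,j) = 1$.
\end{lem}
\begin{proof}
Let $\lambda = \lambda_m$ and $D = \dom(m)$. We take
\[
\m{0}_D = 0 \qquad \m{s}_D(x) = x + 1 \qquad \m{b}_D(x) = \lambda x \qquad
\m{f}_D(x) = ((\lambda-1)x + \Lambda - \lambda)^2 - 1
\]
The coefficients are integers if $D = \NN$ and rational if $D = \QQ$.
Well-definedness and monotonicity need to be checked only for $\m{f}_D$. We
have $\m{f}_D(0) \geq 0$ because $|\Lambda - \lambda| \geq 1$. For
$x \geq 0$ and $h \geq 1$,
\begin{align*}
\m{f}_D(x+h) - \m{f}_D(x)
&= (\lambda-1)\,h\,\bigl((\lambda-1)(2x+h) + 2(\Lambda-\lambda)\bigr) \\
&\geq (\lambda-1)(2\Lambda-\lambda-1) \geq 1
\end{align*}
Indeed, if $D = \NN$ then both factors in the last product are positive
integers, and otherwise the product exceeds
$(\sqrt{2}-1)\Lambda \geq 3(\sqrt{2}-1) > 1$. This gives strict
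monotonicity. For $D = \NN$ it also gives well-definedness and weak
monotonicity. For $D \neq \NN$ these two properties hold because all
coefficients of $\m{f}_D$ are non-negative.

The two sides of each equation have the same interpretation. For \eqref{E1}
this follows from \eqref{eq:diff} and $Z(\lambda) = 0$. For \eqref{E2} we
compute
\[
[\m{sfs}^\Lambda\m{b}] = \lambda^2((\lambda-1)x + \Lambda - 1)^2
= [\m{b}^2\m{sfs}]
\]
For \eqref{E3} both sides are $0$. Hence $[\ell] - [r] = p_j(\lambda)$ by
\eqref{eq:diff}. The last claim follows from (b).
\end{proof}

Next we show that an interpretation can achieve nothing beyond a move. With
a view to Section~\ref{sect:dp}, the following two lemmata do not assume
monotonicity. Let
\[
e_m = \frac{\lambda_m - \Lambda}{\lambda_m - 1}
\]
We say that an interpretation has \emph{kind} $m$ if there are $c > 0$ and
$x_0 \leq 0$ such that
\begin{equation}
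\label{eq:kind}
[\m{s}] = x + c \qquad
[\m{b}] = \lambda_m(x - x_0) + x_0 \qquad
[\m{f}](x_0 + c\,e_m) = x_0 - c
\end{equation}
An interpretation has at most one kind, as the slopes $\lambda_m$ are
distinct.

\begin{lem}
\label{lem:shape}
Let $j \in J$. Consider a polynomial interpretation in which $[\m{s}]$,
$[\m{b}]$ and $[\m{f}]$ are non-constant and $[\ell] \succeq [r]$ for all
$\ell \to r \in \cS_j$. Then $[\enc{p_j}] = [\enc{-p_j}]$, or the
interpretation has kind $m$ for a move $m$ with $\sigma(m,j) = 1$.
\end{lem}
\begin{proof}
All strings are interpreted by growing polynomials. Since $p_j(1) = 0$, the
strings $\enc{p_j}$ and $\enc{-p_j}$ are permutations of each other, so
their interpretations have the same degree. The two rules for an equation
$t \approx t'$ in \eqref{E1} or \eqref{E2} therefore yield
$\deg [t] = \deg [t']$. For \eqref{E1} this implies $\deg [\m{s}] = 1$
because $Z(1) \neq 0$. For \eqref{E2} it then implies
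$\deg [\m{b}] = (\deg [\m{b}])^2$. Hence
\[
[\m{s}] = s_1x + c \qquad\qquad [\m{b}] = \lambda x + b_0
\]
with $s_1, \lambda > 0$, and $c, b_0 \geq 0$ by well-definedness.

Consequently $[\enc{p_j}]$ and $[\enc{-p_j}]$ are linear with a common
slope $\kappa > 0$, and $\gamma = [\enc{p_j}] - [\enc{-p_j}]$ is a
constant. If $\gamma = 0$ we are done, so assume $\gamma \neq 0$. The two
rules for $t \approx t'$ give
\[
\gamma + \kappa([t] - [t']) \succeq 0 \qquad\qquad
\gamma - \kappa([t] - [t']) \succeq 0
\]
It follows that $\gamma > 0$ and that $[t] - [t']$ is constant. As $t$ and
$t'$ start with $\m{f}$, Lemma~\ref{lem:cancel} applies to both equations.

For \eqref{E1} it shows that $[\enc{Z}]$ and $[\enc{-Z}]$ have the same
slope. So $s_1^{Z(1)} = 1$, which means $s_1 = 1$. Now
$\gamma = c\,p_j(\lambda)$ by \eqref{eq:diff}. Thus $c > 0$ and
$p_j(\lambda) > 0$, and the latter implies $\lambda \neq 1$.

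Let $ax^d$ be the leading term of $[\m{f}]$. For \eqref{E2},
Lemma~\ref{lem:cancel} shows that $[\m{sfs}^\Lambda\m{b}]$ and
$[\m{b}^2\m{sfs}]$ have the same leading coefficient, that is,
$a\lambda^d = a\lambda^2$. Hence $d = 2$, and the second part of
Lemma~\ref{lem:cancel} yields
\begin{equation}
\label{eq:exact}
[\enc{Z}] = [\enc{-Z}] \qquad\qquad
[\m{sfs}^\Lambda\m{b}] = [\m{b}^2\m{sfs}]
\end{equation}
The first identity says $c\,Z(\lambda) = 0$. So $\lambda = \lambda_m$ for
some move $m$, and $\sigma(m,j) = 1$ because $p_j(\lambda) > 0$.

Let $x_0 = -b_0/(\lambda-1) \leq 0$ be the fixed point of $[\m{b}]$, and
let $\xi = x_0 + c(e_m - 1)$. Since $\lambda(e_m - 1) + \Lambda = e_m$,
both $[\m{s}^\Lambda\m{b}]$ and $[\m{s}]$ map $\xi$ to $x_0 + c\,e_m$.
Evaluating the second identity of \eqref{eq:exact} at $\xi$ thus shows that
$[\m{f}](x_0 + c\,e_m) + c$ is a fixed point of $[\m{b}^2]$. The only such
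point is $x_0$, which proves \eqref{eq:kind}.
\end{proof}

In the next lemma the two sides of a rule are compared after applying a
polynomial $g$. Until Section~\ref{sect:dp} we only need $g(x) = x$.

\begin{lem}
\label{lem:step}
Consider a polynomial interpretation over $D$ in which $[\m{s}]$, $[\m{b}]$
and $[\m{f}]$ are non-constant. Let $g$ be a growing polynomial that, in
case $D \neq \NN$, is strictly increasing on $D_{\geq 0}$. Let
$I \subseteq J$ and suppose that $g([\ell]) \geq g([r])$ on $D_{\geq 0}$
for all $j \in I$ and $\ell \to r \in \cB_j$. Call $j \in I$ \emph{hit} if
this inequality is strict at some point for some rule of $\cB_j$. If some
token is hit, then there is a move $m$ such that
\begin{enumerate}
\item $\sigma(m,j) \geq 0$ for all $j \in I$,
\item $\sigma(m,j) = 1$ for every token $j$ that is hit,
\item $\dom(m) \leq D$.
\end{enumerate}
The same holds with $\cS_j$ in place of $\cB_j$ and $\dom(m) \leq_s D$ in
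place of (3).
\end{lem}
\begin{proof}
Let $j \in I$. For a rule in $\cS_j$, both $[\ell]$ and $[r]$ tend to
infinity. Since $g$ is eventually strictly increasing, we obtain
$[\ell] \succeq [r]$. So Lemma~\ref{lem:shape} applies to $j$. If
$[\enc{p_j}] = [\enc{-p_j}]$, then the two rules for each equation give
converse inequalities, and $j$ is not hit.

As some token is hit, the interpretation has a kind $m$, and (2) holds by
Lemma~\ref{lem:shape}. If $j \in I$ and $\sigma(m,j) \neq 1$, then the same
lemma and \eqref{eq:diff} give $c\,p_j(\lambda_m) = 0$, so
$\sigma(m,j) = 0$. This proves (1).

The number $\lambda_m$ is a coefficient of $[\m{b}]$. So it is an integer
if $D = \NN$ and rational if $D = \QQ$. Hence $\dom(m) \leq_s D$, which
completes the proof for $\cS_j$.

For (3) it remains to exclude that $\dom(m) = \NN$ and
$D \in \{\QQ,\RR\}$. Assume that this is the case. Let
$\lambda = \lambda_m$, $z = [\m{0}]$ and $j \in I$. Since $g$ is strictly
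increasing on $D_{\geq 0}$, the rule
$\enc{p_j}\,\m{0} \to \enc{-p_j}\,\m{b}\,\m{0}$ yields
\[
0 \leq [\enc{p_j}\,\m{0}] - [\enc{-p_j}\,\m{b}\,\m{0}]
= c\,p_j(\lambda) - \lambda^k(\lambda-1)(z - x_0)
\]
Using (c) and $\lambda \geq \Lambda + 1$ we get
\[
z - x_0 \leq \frac{c}{\lambda-1} \leq c\,e_m
\]
Hence $x_0 + c\,e_m \geq z \geq 0$. The numbers $x_0$, $c$ and $e_m$ lie in
the field $D$, so $x_0 + c\,e_m \in D_{\geq 0}$. By \eqref{eq:kind}, the
value of $[\m{f}]$ at this point is $x_0 - c < 0$. This contradicts
well-definedness.
\end{proof}

\subsection{Main Theorem}
\label{sect:table}

Let $U$ be the closed set generated by non-empty words $w_1,\dots,w_q$,
where $q \geq 1$. We define a sign table. Its moves are the pairs $(i,h)$
with $1 \leq i \leq q$ and $1 \leq h \leq |w_i|$, numbered in any order,
and $\dom(i,h)$ is the $h$-th letter of $w_i$. Its tokens are the tuples
$j = (j_1,\dots,j_q)$ with $1 \leq j_i \leq |w_i|$ for all $i$. The signs
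are
\[
\sigma((i,h),j) =
\begin{cases}
-1 & \text{if $j_i < h$} \\
1 & \text{if $j_i = h$} \\
0 & \text{if $j_i > h$}
\end{cases}
\]
Let $\cR_U$ be the union of the blocks $\cB_j$ of this table. It has at
most $6\,|w_1| \cdots |w_q|$ rules.

\begin{lem}
\label{lem:upper}
For every $i$, the TRS $\cR_U$ has a removal proof of type $w_i$.
\end{lem}
\begin{proof}
For $0 \leq h \leq |w_i|$, let $\cR_h$ be the union of the blocks $\cB_j$
with $j_i > h$. Then $\cR_0 = \cR_U$ and $\cR_{|w_i|} = \varnothing$. By
Lemma~\ref{lem:exist}, the interpretation $\cA_{(i,h)}$ strictly orients
the blocks with $j_i = h$ and satisfies $[\ell] = [r]$ on $\cR_h$. So it
provides the step from $\cR_{h-1}$ to its proper subset $\cR_h$.
\end{proof}

For the converse we record the progress made along each word. A
\emph{position} is a tuple $\pi = (\pi_1,\dots,\pi_q)$ with
$0 \leq \pi_i \leq |w_i|$. Let $I(\pi)$ be the set of tokens $j$ with
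$j_i > \pi_i$ for all $i$. Let $U(\pi)$ be the closed set generated by the
$q$ words obtained by deleting the first $\pi_i$ letters of $w_i$. For
$\pi = (0,\dots,0)$ we have $I(\pi) = J$ and $U(\pi) = U$. If
$I(\pi) = \varnothing$, then one of the generators is empty and
$U(\pi) = \Delta^*$.

\begin{lem}
\label{lem:advance}
Suppose that a move $m$ satisfies $\dom(m) \leq D$ and
$\sigma(m,j) \geq 0$ for all $j \in I(\pi)$, with $\sigma(m,j) = 1$ for at
least one of them. Then there is a position $\pi'$ such that
$I(\pi') = \{ j \in I(\pi) \mid \sigma(m,j) = 0 \}$ and $Dw \in U(\pi)$ for
all $w \in U(\pi')$.
\end{lem}
\begin{proof}
Let $m = (i,h)$. The set $I(\pi)$ is non-empty, so it contains a token with
$j_i = \pi_i + 1$. Its sign is not $-1$, hence $h \leq \pi_i + 1$. A token
with sign $1$ shows $h > \pi_i$. So $h = \pi_i + 1$. Let $\pi'$ be $\pi$
with its $i$-th component increased by one. Then $I(\pi')$ is as claimed.
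The $i$-th generator of $U(\pi)$ is $\dom(m)$ followed by the $i$-th
generator of $U(\pi')$, and the other generators coincide. This gives the
second claim.
\end{proof}

\begin{lem}
\label{lem:lower}
If a TRS contains $\cB_j$ for all $j \in I(\pi)$ and has a removal proof of
type $w$, then $w \in U(\pi)$.
\end{lem}
\begin{proof}
We use induction on $|w|$, for all positions simultaneously. We may assume
$I(\pi) \neq \varnothing$. Then the TRS is non-empty, so $w = Dw'$. If the
first step removes no rule from the blocks $\cB_j$ with $j \in I(\pi)$,
then $w' \in U(\pi)$ by the induction hypothesis, and hence
$w \in U(\pi)$.

Otherwise we apply Lemma~\ref{lem:step} to the first interpretation, with
$g(x) = x$ and $I = I(\pi)$. This is possible because strictly monotone
polynomials are non-constant. Every token whose block loses a rule is hit.
We obtain a move $m$ to which Lemma~\ref{lem:advance} applies, and thus a
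position $\pi'$. The tokens in $I(\pi')$ have sign $0$. So they are not
hit, and their blocks survive the first step. The induction hypothesis
gives $w' \in U(\pi')$, and therefore $w \in U(\pi)$.
\end{proof}

Putting these lemmata together gives our main result.

\begin{thm}
\label{thm:main}
A set $U \subseteq \{\NN,\QQ,\RR\}^*$ is the profile of a finite TRS if and
only if it is closed under inserting letters and replacing $\QQ$ by $\RR$.
In that case it is the profile of a finite TRS over three unary symbols and
one constant.
\end{thm}
\begin{proof}
Necessity is Lemma~\ref{lem:closed}. Let $U$ be closed. If $U$ contains the
empty word, it is the profile of the empty TRS. If $U = \varnothing$, it is
the profile of $\{\m{s}\,x \to \m{s}\,x\}$. Otherwise $U$ is generated by
finitely many non-empty words, so $\cR_U$ is defined. Its profile contains
$U$ by Lemmata~\ref{lem:upper} and~\ref{lem:closed}. It is contained in $U$
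by Lemma~\ref{lem:lower} with $\pi = (0,\dots,0)$.
\end{proof}

\begin{exa}
\label{exa:N}
For the single word $\NN$ we have $\Lambda = 3$ and $\lambda_1 = 4$.
Conditions (a)--(c) are met by $Z = X - 4$, $p_1 = X - 1$ and $k = 1$. We
obtain the rules
\begin{align*}
\m{bs}\,\m{f}\,\m{bs}\,x &\to \m{sb}\,\m{f}\,\m{s}^4\m{b}\,x &
\m{bs}\,\m{f}\,\m{s}^4\m{b}\,x &\to \m{sb}\,\m{f}\,\m{bs}\,x \\
\m{bs}\,\m{f}\,\m{sfs}^3\m{b}\,x &\to \m{sb}\,\m{f}\,\m{b}^2\m{sfs}\,x &
\m{bs}\,\m{f}\,\m{b}^2\m{sfs}\,x &\to \m{sb}\,\m{f}\,\m{sfs}^3\m{b}\,x \\
\m{bs}\,\m{b}\,\m{0} &\to \m{sb}\,\m{0} &
\m{bs}\,\m{0} &\to \m{sb}\,\m{b}\,\m{0}
\end{align*}
Each of them decreases by exactly $3$ under $\m{0}_\NN = 0$,
$\m{s}_\NN(x) = x+1$, $\m{b}_\NN(x) = 4x$ and $\m{f}_\NN(x) = 9x^2 - 6x$.
There is no removal proof over $\RR$, whatever the number of steps.
\end{exa}

The set generated by a single word $u$ shows that the order of the domains
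matters as much as it possibly can.

\begin{cor}
\label{cor:word}
For every non-empty $u \in \Delta^*$ there is a TRS with at most $6|u|$
rules that has a removal proof of type $u$, and all of whose removal proofs
have a type $w$ with $u \sqsubseteq w$. In particular, for every
$n \geq 1$ there is a TRS with at most $12n$ rules that has a removal proof
of type $(\NN\QQ)^n$, and every removal proof for it switches at least
$2n-1$ times between $\NN$ and $\{\QQ,\RR\}$. \qed
\end{cor}

Every step removes a rule, so these bounds on the number of rules are
optimal up to a constant factor. We now return to proofs within a single
domain. For a non-empty TRS, let $n_D \in \{1,2,\dots,\infty\}$ be the
least number of steps in which it is polynomially terminating over $D$,
with $n_D = \infty$ if there is no such number.

\begin{cor}
\label{cor:steps}
A triple $(\alpha,\beta,\gamma)$ of elements of $\{1,2,\dots,\infty\}$
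equals $(n_\NN,n_\QQ,n_\RR)$ for some non-empty finite TRS if and only if
$\beta \geq \gamma$.
\end{cor}
\begin{proof}
Necessity follows from Lemma~\ref{lem:qr}. Conversely, let $U$ be generated
by those of the words $\NN^\alpha$, $\QQ^\beta$ and $\RR^\gamma$ whose
exponent is finite. The least $n$ with $D^n \in U$ is $\alpha$ for
$D = \NN$, $\beta$ for $D = \QQ$, and $\min(\beta,\gamma) = \gamma$ for
$D = \RR$. Now apply Theorem~\ref{thm:main}.
\end{proof}

The triples $(1,\infty,\infty)$, $(1,\infty,1)$, $(\infty,1,1)$ and
$(\infty,\infty,1)$ give the four separations of~\cite{NM14}, each for
direct and incremental proofs at once. The TRS discussed in
\cite[Lemma~6.4]{NM14} has the triple $(1,2,2)$, and the corollary shows
that $2$ can be replaced by any larger number.

\section{Profiles of String Rewrite Systems}
\label{sect:srs}

A \emph{string rewrite system} (SRS) is a TRS whose symbols are all unary.
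In this section we show that the constant cannot be dropped from
Theorem~\ref{thm:main}, and we determine what remains without it. The first
step uses the familiar translation of the carrier, cf.~\cite{CMTU05} and
\cite[Remark~2.5]{NM14}.

\begin{lem}
\label{lem:shift}
The profile of every SRS is $s$-closed.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:closed} it suffices to replace a step over $\NN$ by a
step over $\QQ$. Consider a strictly monotone interpretation over $\NN$.
Every $a_\NN$ is a growing polynomial with integer coefficients, and
$a_\NN(x) \geq x$ for $x \in \NN$. There are finitely many symbols and
rules, so there is a $\mu \in \NN$ such that for all real $x \geq \mu$:
\begin{itemize}
\item the derivative of every $a_\NN$ at $x$ is at least $1$,
\item $[\ell](x) - [r](x) \geq 0$ for every weakly oriented rule,
\item $[\ell](x) - [r](x) \geq 1$ for every strictly oriented rule.
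\end{itemize}
Let $\delta = 1$ and $a_\QQ(x) = a_\NN(x+\mu) - \mu$. Then
$a_\QQ(0) \geq 0$ and the derivative of $a_\QQ$ is at least $1$ on
$\RR_{\geq 0}$. So we obtain a weakly and strictly monotone interpretation
over $\QQ$. It interprets a string $u$ by $[u](x+\mu) - \mu$. Hence weakly
(strictly) oriented rules remain weakly (strictly) oriented.
\end{proof}

\begin{thm}
\label{thm:srs}
A set $U \subseteq \{\NN,\QQ,\RR\}^*$ is the profile of a finite SRS if and
only if it is closed under inserting letters, replacing $\NN$ by $\QQ$, and
replacing $\QQ$ by $\RR$. In that case it is the profile of a finite SRS
over three symbols.
\end{thm}
\begin{proof}
Necessity is Lemma~\ref{lem:shift}. The sets $\Delta^*$ and $\varnothing$
were realized by SRSs in the proof of Theorem~\ref{thm:main}. Any other
$s$-closed set $U$ is generated by non-empty words $w_1,\dots,w_q$ with
$q \geq 1$. We take the sign table of Section~\ref{sect:table} for these
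words and let $\cS_U$ be the union of the sets $\cS_j$.

The interpretations in the proof of Lemma~\ref{lem:upper} give removal
proofs for $\cS_U$ of all types $w_i$. So its profile contains $U$ by
Lemma~\ref{lem:shift}. For the reverse inclusion, let $U(\pi)$ now denote
the $s$-closed set with the same generators as before. The proof of
Lemma~\ref{lem:advance} is then valid with $\leq_s$ in place of $\leq$. The
proof of Lemma~\ref{lem:lower} is valid with $\cS_j$ in place of $\cB_j$,
by the last sentence of Lemma~\ref{lem:step}. Hence the type of every
removal proof for $\cS_U$ belongs to $U$.
\end{proof}

As in Corollary~\ref{cor:steps}, it follows that the triples
$(n_\NN,n_\QQ,n_\RR)$ of non-empty SRSs are exactly those with
$n_\NN \geq n_\QQ \geq n_\RR$. In particular, for string rewriting the
three notions of polynomial termination form a strictly increasing chain,
both for direct and for incremental proofs.

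\section{Profiles in the Dependency Pair Framework}
\label{sect:dp}

We assume familiarity with the dependency pair (DP)
framework~\cite{AG00,GTSF06,HM07}. There an interpretation need only be
weakly monotone, so it may ignore arguments. In addition, the dependency
graph can discard pairs without any interpretation. We show that neither
feature changes the possible profiles.

\begin{defi}
\label{def:dp}
For $w \in \Delta^*$, the \emph{$w$-solvable} DP problems are defined
inductively. A problem $(\cP,\cR)$ is $w$-solvable if
\begin{enumerate}
\item $(\cP',\cR)$ is $w$-solvable for every strongly connected component
$\cP'$ of its dependency graph that contains a cycle, or
\item $w = Dw'$ and $(\cP,\cR)$ is $w'$-solvable, or
\item $w = Dw'$, some weakly monotone polynomial interpretation over $D$
orients $\cP \cup \cR$ weakly and a subset $\cP' \subseteq \cP$ strictly,
and $(\cP \setminus \cP',\cR)$ is $w'$-solvable.
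\end{enumerate}
The \emph{DP profile} of $\cR$ is the set of all $w$ such that
$(\mathrm{DP}(\cR),\cR)$ is $w$-solvable.
\end{defi}

Note that (1) covers the case $\cP = \varnothing$. The proof below is
unchanged if (3) requires weak orientation only for $\cP$ and the usable
rules, or if (1) uses a fixed over-approximation of the dependency graph.

Let $\m{F}$ be a fresh binary symbol and $y$ a fresh variable. From the TRS
$\cR_U$ of Section~\ref{sect:table} we form
\[
\cR_U^{\m{F}} =
\{\, \m{F}(\m{sbf}\,\ell,\,y) \to \m{F}(y,\,\m{sbf}\,r) \mid
\ell \to r \in \cR_U \,\}
\]
This is a linear constructor system whose only defined symbol is $\m{F}$.
Every rule $\ell \to r$ of $\cR_U$ gives rise to exactly one dependency
pair:
\begin{equation}
\label{eq:pair}
\m{F}^\sharp(\m{sbf}\,\ell,\,y) \to \m{F}^\sharp(y,\,\m{sbf}\,r)
\end{equation}
Exchanging the arguments makes the dependency graph complete. The prefix
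$\m{sbf}$ makes it useless to interpret a unary symbol by a constant.

\begin{lem}
\label{lem:dpupper}
The DP profile of $\cR_U^{\m{F}}$ contains $w_1,\dots,w_q$.
\end{lem}
\begin{proof}
We extend each $\cA_m$ by interpreting $\m{F}(x,y)$ as $0$ and
$\m{F}^\sharp(x,y)$ as $x + y$. The extension is weakly monotone and
orients $\cR_U^{\m{F}}$ weakly. Since $[\m{sbf}]$ is weakly and strictly
monotone, the pair \eqref{eq:pair} is weakly (strictly) oriented whenever
$\ell \to r$ is. So the steps in the proof of Lemma~\ref{lem:upper} become
applications of Definition~\ref{def:dp}(3).
\end{proof}

\begin{lem}
\label{lem:dplower}
Let $\cP \subseteq \mathrm{DP}(\cR_U^{\m{F}})$ contain the pairs of all
blocks $\cB_j$ with $j \in I(\pi)$. If $(\cP,\cR_U^{\m{F}})$ is
$w$-solvable, then $w \in U(\pi)$.
\end{lem}
\begin{proof}
We use induction on the derivation of solvability, for all positions
simultaneously. We may assume $I(\pi) \neq \varnothing$, so $\cP$ is
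non-empty.

After renaming variables apart, any right-hand side
$\m{F}^\sharp(y,\m{sbf}\,r)$ unifies with any left-hand side
$\m{F}^\sharp(\m{sbf}\,\ell',y')$, and their most general common instance
is a normal form. So the dependency graph has all possible edges, and $\cP$
is its only strongly connected component. In case (1) the claim therefore
follows directly from the induction hypothesis. In case (2) it follows
because $U(\pi)$ is closed. The same applies in case (3) if $\cP'$ contains
no pair of a block $\cB_j$ with $j \in I(\pi)$.

In the remaining case, let $G$ be the interpretation of $\m{F}^\sharp$ and
put
\[
g(x) = G([\m{sbf}](x),[\m{sbf}](x))
\]
Consider a pair \eqref{eq:pair} in $\cP$. Let $\alpha$ and $\beta$ be the
values of $\m{sbf}\,\ell$ and $\m{sbf}\,r$ under some assignment in
$D_{\geq 0}$. Instantiating $y$ first by $\alpha$ and then by $\beta$ gives
\[
g([\ell]) = G(\alpha,\alpha) \geq G(\alpha,\beta) \geq G(\beta,\beta)
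= g([r])
\]
For pairs in $\cP'$ these inequalities are strict. Since $\cP'$ is
non-empty, $g$ is not constant, and thus neither are $[\m{s}]$, $[\m{b}]$
and $[\m{f}]$. Moreover, $g$ is non-negative on $D_{\geq 0}$, so it is
growing. It is weakly increasing on $D_{\geq 0}$ by weak monotonicity. If
$D \neq \NN$, it is even strictly increasing there, since otherwise it
would take one value infinitely often.

So Lemma~\ref{lem:step} applies with $I = I(\pi)$, and every token in $I$
whose block has a pair in $\cP'$ is hit. Lemma~\ref{lem:advance} turns the
resulting move into a position $\pi'$ such that no token in $I(\pi')$ is
hit. The pairs of these tokens all belong to $\cP \setminus \cP'$. The
induction hypothesis gives $w' \in U(\pi')$, and hence
$w = Dw' \in U(\pi)$.
\end{proof}

\begin{thm}
\label{thm:dp}
A set $U \subseteq \{\NN,\QQ,\RR\}^*$ is the DP profile of a finite TRS if
and only if it is closed under inserting letters and replacing $\QQ$ by
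$\RR$. In that case it is the DP profile of a finite linear constructor
system over $\{\m{F},\m{s},\m{b},\m{f},\m{0}\}$.
\end{thm}
\begin{proof}
If a problem is $u$-solvable and $u \sqsubseteq w$, then it is
$w$-solvable. This follows by induction on the derivation, using
Definition~\ref{def:dp}(2) for inserted letters and Lemma~\ref{lem:qr} for
replaced ones. So DP profiles are closed.

The sets $\Delta^*$ and $\varnothing$ are the DP profiles of the empty TRS
and of $\{\m{F}(x,y) \to \m{F}(x,y)\}$. Any other closed set $U$ is the DP
profile of $\cR_U^{\m{F}}$, by Lemma~\ref{lem:dpupper} and
Lemma~\ref{lem:dplower} with $\pi = (0,\dots,0)$.
\end{proof}

\section{Concluding Remarks}
\label{sect:conclusion}

We have determined which sets of sequences of domains occur as profiles,
for rule removal on terms, for rule removal on strings, and for the DP
proofs of Definition~\ref{def:dp}. One consequence concerns strategies for
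term rewriting. A strategy with a bounded number of phases, each confined
to one domain, misses some TRS that unrestricted alternation can handle.
This holds even if each phase may use any number of interpretations of any
degree, although the successful proof needs only linear and quadratic
polynomials.

Neither the constant nor the non-linear interpretation can be eliminated
from our construction. Without the constant, Theorem~\ref{thm:srs} applies.
And a TRS with the profile of Example~\ref{exa:N} cannot have a direct
linear proof over $\NN$, since by \cite[Lemma~7.1]{NM14} this would yield
one over $\QQ$.

Our size bounds count rules, and we have made no attempt to keep the rules
short. We also leave open whether two unary symbols and a constant suffice
in Theorem~\ref{thm:main}, and whether Theorem~\ref{thm:dp} survives the
addition of processors that transform pairs, such as narrowing and
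instantiation.

\end{document}
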